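# LOCAL CONVERGENCE OF THE MULTIVARIATE KAPLAN–MEIER MEASURE AND ITS DISTANCE FROM A PROBABILITY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Dabrowska's multivariate Kaplan–Meier estimator defines a signed measure whose negative mass need not vanish in the limit. We study it on a cube where the probability of being at risk is positive and the lifetime densities are bounded above and away from zero. If any censoring occurs in the cube, the uniform distance from the bivariate estimator to the nearest genuine survival function is almost surely of exact order $\log(n)/n$. In dimension $d$ it lies between constant multiples of $\log(n)^{\max(1,d/2-1)}/n$ and $\log(n)^{2d-1}/n$. The proofs rest on a local convergence theorem for the signed measure. We also obtain limit theorems for its integrals over the cube and a uniform rate for a variable kernel estimator of a Lipschitz density.

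*Key words and phrases.* Multivariate censoring, Dabrowska estimator, negative mass, oscillation modulus, U-statistics, irregularities of distribution.

**1. Introduction.** Under multivariate random censorship, individual $i$ has a vector $T_i$ of $d$ lifetimes and an independent vector $C_i$ of censoring times. The individuals are i.i.d., and the data are $X_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=1(T_{ij}\le C_{ij})$. The aim is to estimate $F(t)=P(T>t)$.

For $d=1$, the local behaviour of the Kaplan–Meier estimator is well understood. Schäfer (1986) compared it with the i.i.d. measure that weights each uncensored observation by its inverse probability of escaping censorship. He deduced that the error on intervals of mass $p_n$ is $O(\sqrt{p_n\log(n)/n})$, as for complete data. Exact laws were given by Deheuvels and Einmahl (2000). Integrals of general functions were treated by Stute and Wang (1993), Stute (1995) and Akritas (2000).

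For $d\ge2$, the standard counterpart is the estimator $F_n$ of Dabrowska (1988); see Gill (1992) for general $d$. It is explicit, has Kaplan–Meier margins, and reduces to the empirical survival function without censoring. In the plane it converges weakly (Dabrowska (1989)) and is efficient when all lifetimes and censoring times are independent (Gill, van der Laan and Wellner (1995)). But it is not a survival function. Pruitt (1991) showed that the number of negative atoms grows like $n^2$ and that their total mass does not tend to zero. Proper estimators have been constructed on other principles, using discretization or smoothing (van der Laan (1996); Akritas and Van Keilegom (2003)).

This paper measures the defect. Let $\Delta_n$ be the uniform distance, on a fixed cube, between $F_n$ and the set of survival functions. Weak convergence gives only $\Delta_n=o_P(n^{-1/2})$. Under the assumptions of Section 2, which include two-sided bounds on the lifetime densities, and provided that there is some censoring in the cube, we prove in Section 4 that

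$$\Delta_n\asymp \log(n)/n\quad\text{a.s. for } d=2 .$$

Thus a linear program without tuning constants produces a probability distribution which has the Kaplan–Meier margins and differs from Dabrowska's estimator by $O(\log(n)/n)$. For $d\ge3$ the order remains $1/n$ up to a power of $\log(n)$. We show that this power must grow linearly with $d$, but we do not determine it.

The basis is Section 3, which carries Schäfer's comparison over to the signed measure. Its atoms sit at points assembled from the coordinates of several individuals, and we approximate them by U-statistics indexed by set partitions. On rectangles with short sides, the atoms involving more than one individual cancel to first order. This yields an exact oscillation law of the kind found by Stute (1984) for complete data. It also gives limit theorems for integrands, such as indicators of triangles, to which integration by parts does not apply.

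The bounds on $\Delta_n$ for general $d$ use the sparse grids of Smolyak (1963) and the orthogonal function method of Roth (1954). The sharp bivariate bound requires a separate duality argument.

In Section 5 we apply the local results to the variable kernel estimator of Breiman, Meisel and Purcell (1977), which Schäfer treated for $d=1$. Earlier work on kernel estimation under multivariate censoring includes Wells and Yeo (1996) and Fermanian (1997).

**2. Notation and assumptions.** Let $d\ge2$, $[d]=\{1,\dots,d\}$, $T\in(0,\infty)^d$, $C\in(0,\infty]^d$ and $W_i=(X_i,\delta_i)$. Inequalities between vectors are coordinatewise, and $t_A=(t_j)_{j\in A}$. Time is scaled so that the region of interest is the unit cube, with upper corner $\mathbf 1$. Put $G(t)=P(C\ge t)$ and $H(t)=P(X\ge t)$, and let $H_n$ be the empirical version of $H$. Missing arguments of these functions are read as $0$. We always assume:

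(A) The one-dimensional margins of $T$ are continuous, and $H(\mathbf 1)>0$.

Then $H=FG$. No continuity of $G$ is required. Where stated, we also assume:

(B) For every nonempty $A\subset[d]$, the measure $P(T_A\in\cdot\,,\ T_j>1\text{ for all }j\notin A)$ has a density on $(0,1]^A$ lying between two positive constants $m$ and $M$.

For example, (B) holds if $T$ has a continuous positive density on $[0,\infty)^d$ with bounded marginal densities.

For $D\subset A\subset[d]$ and $s\in(0,1]^A$, let $Y_{A,D}(s)$ be the number of $i$ such that $X_{i,A}\ge s$ and $(X_{ij},\delta_{ij})\ne(s_j,1)$ for every $j\in D$. Dabrowska's estimator is

$$F_n(t)=\prod_{A\neq\emptyset}\ \prod_{0<s\le t_A}\rho_A(s),\qquad \rho_A(s)=\prod_{D\subset A}Y_{A,D}(s)^{(-1)^{|A\setminus D|}} .$$

For large $n$ it is well defined on the cube on the event $\Omega_n=\{H_n(\mathbf 1)\ge H(\mathbf 1)/2\}$. The complement of $\Omega_n$ has exponentially small probability, and the definition there is immaterial.

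A rectangle $I$ is a product of intervals $(\alpha,\beta]$. Its volume is $|I|$ and its longest side is $b(I)$. Fix the coordinates outside $A$ at $u$. The alternating sum of $F_n$ over the corners of $I\subset(0,1]^A$ defines a signed measure $F_n^{A,u}$, which estimates

$$F^{A,u}(I)=P(T_A\in I,\ T_{A^c}>u).$$

For $A=[d]$ we simply write $F_n(I)$ and $F(I)$. With the term for $A=\emptyset$ read as $F_n(\mathbf 1)$,

$$F_n(t)=\sum_{A\subset[d]}F_n^{A,\mathbf 1}\big((t_A,\mathbf 1]\big).\tag{1}$$

The analogue of Schäfer's comparison measure is

$$F_n^*(I)=n^{-1}\sum_i 1(\delta_i=\mathbf 1,\ X_i\in I)/G(X_i).$$

We put $\ell=\log(n)/n$. The letter $c$ denotes positive constants, and $\lesssim$ means inequality up to a constant. A bound holds *with high probability* (w.h.p.) if, for every $a>0$, its constants can be chosen so that it fails with probability at most $n^{-a}$ for large $n$. These choices never depend on the rectangle or integrand concerned. Polynomially many such bounds may therefore be combined, and they then hold almost surely for large $n$.

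Two standard inequalities are used repeatedly. By Kiefer (1961), $P(\sup|H_n-H|>x)\lesssim e^{-cnx^2}$. By Hoeffding (1963), a U-statistic $U$ of fixed order, whose kernel is bounded by $\beta$ and has second moment at most $\sigma^2$, satisfies

$$P(|U-\mathbb EU|>x)\le2\exp\big(-cnx^2/(\sigma^2+\beta x)\big).\tag{2}$$

**3. Local convergence of $F_n$.** Fix $A\neq\emptyset$ and $u\in[0,1]^{A^c}$, and write $\mu_n=F_n^{A,u}$, $\mu=F^{A,u}$. Let $\pi=\{D_1,\dots,D_k\}$ be a partition of $A$, with its blocks in a fixed order, and let $\mathbf i=(i_1,\dots,i_k)$ be distinct indices. Define the point $s=s(\pi,\mathbf i)$ by $s_j=X_{i_rj}$ for $j\in D_r$.

Call $(\pi,\mathbf i)$ *active* if all these coordinates are uncensored and at most $1$. Almost surely, different active pairs give different points, and $\mu_n$ is carried by these points. Put $W_{\mathbf i}=(W_{i_1},\dots,W_{i_k})$ and $n_k=n!/(n-k)!$.

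LEMMA 3.1. *There are bounded measurable functions $w_\pi$, independent of $n$ and zero at inactive pairs, such that on $\Omega_n$, for all active pairs,*

$$\mu_n\{s(\pi,\mathbf i)\}=\big(w_\pi(W_{\mathbf i})+\xi_{\pi,\mathbf i}\big)/n_k ,$$

*and the following hold.*

(a) *The $\xi_{\pi,\mathbf i}$ are uniformly bounded on $\Omega_n$, and $P(\Omega_n,\ |\xi_{\pi,\mathbf i}|>x\mid W_{\mathbf i})\lesssim e^{-cnx^2}$. In particular, $\max|\xi_{\pi,\mathbf i}|\lesssim\sqrt\ell$ w.h.p.*

(b) *$\sum_\pi\mathbb E[w_\pi(W_{\mathbf i})\,1(s(\pi,\mathbf i)\in\cdot\,)]=\mu$.*

(c) *For an active pair with $k=1$, we have $w_\pi=1/G(X)$ if $A=[d]$. If $A=[d-1]$ and $u=y$, then, with $x=X_A$,*

$$w_\pi=F(x,y)\Big\{\frac1{H(x,0)}-\frac{\delta_d1(X_d\le y)}{H(x,X_d)}+\int_0^{\min(y,X_d)}\frac1{G(x,v)}\,d_v\frac1{F(x,v)}\Big\}.\tag{3}$$

PROOF. We first expand $\log F_n$. Let $s\in(0,1]^{A'}$. If for some $j\in A'$ nobody at risk at $s$ is seen to fail at $s_j$, the factors of $\rho_{A'}(s)$ cancel in pairs. Otherwise $s=s(\sigma,\mathbf j)$ for an active pair on $A'$, with $q$ blocks say, and all its $q$ individuals are at risk at $s$.

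In that case put $Y=nH_n(s)$. Then $Y_{A',D}(s)$ equals $Y$ minus the number of blocks meeting $D$. The sum of $(-1)^{|D|}$ over the nonempty subsets of a block is $-1$. Hence, on $\Omega_n$,

$$\begin{aligned}\log\rho_{A'}(s)&=(-1)^{|A'|}\sum_{r=0}^q(-1)^r\binom qr\log(Y-r)\\&=(-1)^{|A'|+q-1}(q-1)!\,Y^{-q}\big(1+O(1/n)\big).\end{aligned}\tag{4}$$

Define the bounded kernel

$$g_\sigma(W_{\mathbf j})=(-1)^{|A'|+q-1}(q-1)!\,H(s)^{-q}\,1\big((\sigma,\mathbf j)\text{ active},\ X_{j_r,A'}\ge s\text{ for all }r\big).$$

With $\eta_n=\sup|H_n-H|+1/n$, we obtain

$$\log F_n(t)=\sum_{A',\sigma}\sum_{\mathbf j}n^{-q}g_\sigma(W_{\mathbf j})\big(1+O(\eta_n)\big)1(s\le t_{A'}),\tag{5}$$

where the error factors do not depend on $t$. So $\log F_n(t)$ converges in probability to $\sum_{A',\sigma}\mathbb E[g_\sigma1(s\le t_{A'})]$.

This limit does not depend on $G$. Indeed, given the $q$ lifetime vectors, the indicator in $g_\sigma$ requires $C_{j_r,A'}\ge s$ for each $r$. This has probability $G(s)^q$, which cancels the corresponding factor of $H(s)^{-q}$. Without censoring, the product defining $F_n$ telescopes to the empirical survival function. Therefore

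$$\sum_{A',\sigma}\mathbb E[g_\sigma1(s\le t_{A'})]=\log F(t).\tag{6}$$

Now condition on $W_{\mathbf i}$ for an active pair $(\pi,\mathbf i)$, and let $t=(s(\pi,\mathbf i),u)$. Call a variable *small* if it has the two properties in (a). Both $\eta_n$ and every centred U-statistic with bounded kernel in the other $n-k$ observations are small. Sums and bounded multiples of small variables are small.

Let $t^-$ denote the left limit in all coordinates of $A$. The terms of (5) involving one of the $k$ fixed individuals contribute $O(1/n)$. Thus (5), (6) and the continuity of the margins show that $F_n(t^-)-F(t)$ is small.

For $\emptyset\ne D\subset A$, let $\lambda_D$ be the sum of those terms of (5) for which $\{j\in A\cap A':s_j=t_j\}=D$. Moving the coordinates in $D'\subset A$ from their left limits to their values multiplies $F_n(t^-)$ by $\prod_{\emptyset\neq D\subset D'}e^{\lambda_D}$. Inclusion and exclusion give

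$$\mu_n\{t_A\}=(-1)^{|A|}F_n(t^-)\sum_{\mathcal D}\prod_{D\in\mathcal D}(e^{\lambda_D}-1),\tag{7}$$

where $\mathcal D$ runs over the families of nonempty sets with union $A$.

Let $\kappa(D)$ be the number of blocks of $\pi$ meeting $D$. Each term of $\lambda_D$ involves the corresponding $\kappa(D)$ fixed individuals and $q-\kappa(D)$ further ones. Terms in which a further individual also belongs to $\mathbf i$ contribute $O(n^{-\kappa(D)-1})$ in total. After multiplication by $n^{\kappa(D)}$, the rest form finitely many U-statistics with bounded kernels, possibly of order zero, up to an error $O(\eta_n)$. Consequently

$$e^{\lambda_D}-1=n^{-\kappa(D)}(a_D+\text{small}),$$

where $a_D$, the sum of their conditional means, is a bounded function of $W_{\mathbf i}$. Every family in (7) has $\sum_D\kappa(D)\ge k$. This proves (a), with

$$w_\pi=(-1)^{|A|}F(t)\sum_{\mathcal D:\ \sum\kappa(D)=k}\ \prod_{D\in\mathcal D}a_D .$$

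By (a) and the law of large numbers for U-statistics, $\mu_n(I)$ converges in probability to the left side of (b) evaluated at $I$. By (5) and (6) it converges to $\mu(I)$. Since this holds for every rectangle, (b) follows.

If $k=1$, only $\mathcal D=\{A\}$ contributes. For $A=[d]$ we have $a_A=(-1)^d/H(t)$, so $w_\pi=1/G(t)$. For $A=[d-1]$, three kinds of terms enter $a_A$: those with $A'=A$, those with $A'=[d]$ and one block, and those with $A'=[d]$ and blocks $A,\{d\}$. They give the three terms of (3), because

$$P(X_A\ge x,\ X_d\in dv,\ \delta_d=1)=-G(x,v)\,d_vF(x,v).\qquad\square$$

The natural reference measure for $\mu_n$ is therefore

$$\nu=\sum_\pi\ \bigotimes_{D\in\pi}\operatorname{law}(T_D)\quad\text{on }(0,1]^A .$$

It dominates $\mu$, and under (B) it has a bounded density. The next theorem needs only (A).

THEOREM 3.2. *Let $\varphi$ be a Borel function on $(0,1]^A$.*

(i) *If $\varphi\in L^1(\nu)$, then $\int\varphi\,d\mu_n\to\int\varphi\,d\mu$ a.s.*

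(ii) *If $\varphi\in L^2(\nu)$, then $\sqrt n\int\varphi\,d(\mu_n-\mu)$ has a centred normal limit, possibly degenerate.*

(iii) *If $\varphi$ is bounded, then w.h.p.*

$$\Big|\int\varphi\,d(\mu_n-\mu)\Big|\lesssim\sqrt\ell\,\|\varphi\|_{L^2(\nu)}+\ell\|\varphi\|_\infty,\qquad\int|\varphi|\,d|\mu_n|\lesssim\|\varphi\|_{L^1(\nu)}+\ell\|\varphi\|_\infty .$$

PROOF. Let $U_\pi$ and $V_\pi$ be the U-statistics with kernels $w_\pi\varphi(s)$ and $1(\text{active})|\varphi(s)|$. The $L^1$ and $L^2$ norms of these kernels are bounded by multiples of the corresponding norms of $\varphi$ under $\nu$. By the lemma, $\sum_\pi\mathbb EU_\pi=\int\varphi\,d\mu$, and on $\Omega_n$

$$\Big|\int\varphi\,d\mu_n-\sum_\pi U_\pi\Big|\le\max|\xi_{\pi,\mathbf i}|\sum_\pi V_\pi,\qquad\int|\varphi|\,d|\mu_n|\lesssim\sum_\pi V_\pi .$$

Thus (i) follows from the strong law for U-statistics with integrable kernels (Serfling (1980), Chapter 5), and (iii) follows from (2).

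For (ii), Lemma 3.1(a) gives $\mathbb E(1_{\Omega_n}|\xi_{\pi,\mathbf i}|\mid W_{\mathbf i})\lesssim n^{-1/2}$. Together with the variance bound for U-statistics, this yields

$$\mathbb E\,1_{\Omega_n}\Big|\sqrt n\int\varphi\,d(\mu_n-\mu)\Big|\lesssim\|\varphi\|_{L^2(\nu)} .$$

By approximation in $L^2(\nu)$, it suffices to treat linear combinations of indicators of rectangles. Insert into (4) the expansion

$$H_n^{-q}=H^{-q}-qH^{-q-1}(H_n-H)+O(\eta_n^2).$$

By (6), $\log F_n(t)-\log F(t)$ is then a finite sum of centred U-statistics with bounded kernels, up to $O_P(1/n)$. These are jointly asymptotically normal for finitely many $t$, and (ii) follows. □

Split $\mu_n=\mu_n'+\mu_n''$, where $\mu_n'$ consists of the atoms with $k=1$. For $A=[d]$ we write $F_n'$ and $F_n''$. By Lemma 3.1, w.h.p.

$$dF_n'=\big(1+O(\sqrt\ell)\big)\,dF_n^* .\tag{8}$$

All negative mass in the cube thus belongs to $F_n''$. The following lemma quantifies its cancellation.

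LEMMA 3.3. *Assume* (B), *and let $I\subset(0,1]^A$ be a rectangle with $|I|\ge\ell\,b(I)$. Then $|\mu_n''|(I)\lesssim|I|$ w.h.p. If $A=[d]$, then also $|F_n''(I)|\lesssim\sqrt{\ell\,|I|\,b(I)}$ w.h.p.*

PROOF. Fix $\pi$ with $k\ge2$ blocks. Let $p_r$ be the volume of the projection $I_{D_r}$. Then $\prod_rp_r=|I|$ and $p_r\ge|I|/b(I)\ge\ell$. By (2), w.h.p.

$$\#\{i:T_{i,D_r}\in I_{D_r}\}\lesssim np_r,\qquad r=1,\dots,k.\tag{9}$$

So $V_\pi\lesssim|I|$ for $\varphi=1_I$, which proves the first assertion. It also shows that the errors $\xi_{\pi,\mathbf i}$ contribute $O(\sqrt\ell\,|I|)$ to $F_n''(I)$. This is within the asserted bound, since $|I|\le b(I)$.

As $\mathbb EF_n^*=F$, Lemma 3.1(b) gives $\sum_{\pi:k\ge2}\mathbb EU_\pi=0$. It remains to bound $U_\pi-\mathbb EU_\pi$. Let $\tilde U_\pi$ be the same average with its $r$th argument taken from the $r$th of $k$ independent copies of the sample. By de la Peña and Montgomery-Smith (1995),

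$$P(|U_\pi-\mathbb EU_\pi|>x)\lesssim P(|\tilde U_\pi-\mathbb EU_\pi|>cx),$$

with constants depending only on $k$.

Integrate out the copies one at a time. At step $r$, condition on the later copies, which satisfy (9) w.h.p. The expression is then a sum of $n$ independent terms. Each is $O(n^{-1}\prod_{r'\ne r}p_{r'})$ and is nonzero with probability $O(p_r)$. By Bernstein's inequality, the change at this step is w.h.p. of order at most

$$\sqrt{\ell p_r}\prod_{r'\ne r}p_{r'}\le\sqrt{\ell\,|I|\,b(I)} .\qquad\square$$

THEOREM 3.4. *Assume* (B). *W.h.p., simultaneously for all rectangles $I\subset(0,1]^A$,*

$$|\mu_n(I)-\mu(I)|\lesssim\sqrt{\ell|I|}+\ell,\qquad|\mu_n|(I)\lesssim|I|+\ell,\tag{10}$$

*and, for $A=[d]$,*

$$|F_n(I)-F_n^*(I)|\lesssim\sqrt{\ell\,|I|\,b(I)}+\ell .\tag{11}$$

PROOF. Consider first the polynomially many rectangles with corners on the grid of mesh $1/n$. For these, (10) follows from Theorem 3.2(iii). If $|I|\ge\ell$, then (11) follows from (8), (10) and Lemma 3.3. If $|I|<\ell$, both $F_n(I)$ and $F_n^*(I)$ are $O(\ell)$ by (8) and (10).

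An arbitrary rectangle differs from a grid rectangle inside it, possibly empty, by a subset of $2d$ grid slabs of width $1/n$. Each slab has variation $O(\ell)$ under all the measures concerned. □

COROLLARY 3.5. *Assume* (B). *Let $np_n/\log(n)\to\infty$ and $p_n\le n^{-\gamma}$ for some $\gamma>0$. Let $b_n\to0$ and $b_n^d/p_n\to\infty$. Then, with the supremum taken over rectangles in $(0,1]^d$,*

$$\sup_{F(I)\le p_n,\ b(I)\le b_n}\frac{|F_n(I)-F(I)|}{\sqrt{2p_n\log(1/p_n)/n}}\to G(\mathbf 1)^{-1/2}\quad\text{in probability.}$$

PROOF. Write $p=p_n$, and let $z\asymp\sqrt{\ell p}$ be the denominator. By (11), $F_n(I)-F_n^*(I)=o(z)$ uniformly over these rectangles. Fix $0<\eta<1$.

Let $N$ be the largest integer with $2^{-N}\ge2^dp/m$. The sides of each $I$ are at most $2^{-j_1},\dots,2^{-j_d}$ for some nonnegative integers with sum $N$. Round the ends of side $r$ inwards to multiples of $\eta2^{-j_r}$. This removes at most $2d$ rectangles of volume $O(\eta p)$, which contribute $O(\sqrt\eta\,z)+o(z)$ by (10).

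For fixed $\eta$ there are $O(N^d/p)$ rounded rectangles. For each, the summands of $nF_n^*$ are bounded and have variance at most $p/G(\mathbf 1)$. Since $z=o(p)$, Bernstein's inequality bounds the probability of a deviation exceeding $(1+\eta)zG(\mathbf 1)^{-1/2}$ by $2p^{1+\eta}$ for large $n$. This proves the upper bound.

For the lower bound, choose at least $c/p$ disjoint cubes of $F$-mass $p$ in $(1-\eta,1]^d$. Their sides are at most $b_n$ for large $n$. The corresponding variances are at least $(1+o(1))p/G_\eta$, where $G_\eta=G((1-\eta)\mathbf 1)$. By Kolmogorov's lower exponential bound (Stout (1974), Theorem 5.2.2), each cube satisfies

$$F_n^*(I)-F(I)>(1-\eta)zG_\eta^{-1/2}$$

with probability at least $p^{1-\eta}$.

Each individual contributes a nonnegative amount to at most one cube, so the variables $F_n^*(I)$ are negatively associated (Joag-Dev and Proschan (1983)). The probability that no cube has this deviation is therefore at most $(1-p^{1-\eta})^{c/p}\to0$. Finally, $G_\eta\to G(\mathbf 1)$ as $\eta\to0$. □

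**4. Distance from a probability distribution.** Let

$$\Delta_n=\inf_S\sup_{t\in[0,1]^d}|F_n(t)-S(t)|,$$

where $S$ ranges over all $d$-variate survival functions. If $G(\mathbf 1)=1$, there is no censoring in the cube and $\Delta_n=0$.

THEOREM 4.1. *Assume* (A), (B) *and $G(\mathbf 1)<1$. Almost surely, for all large $n$,*

$$\Delta_n\lesssim\log(n)^{2d-1}/n,\tag{12}$$

$$\Delta_n\lesssim\log(n)/n\quad\text{if }d=2,\tag{13}$$

$$\Delta_n\gtrsim\log(n)^{\max(1,\,d/2-1)}/n.\tag{14}$$

*The constants are nonrandom.*

PROOF. We work on events of high probability supplied by Section 3.

For the upper bounds it suffices to find, for each $A\neq\emptyset$, a nonnegative measure close to $F_n^{A,\mathbf 1}$ on all sets $(t,\mathbf 1]$. To see this, place that measure on the set where the coordinates outside $A$ equal $2$, and add mass $F_n(\mathbf 1)$ at $(2,\dots,2)$. By (1), the sum has survival function close to $F_n$. Its total mass is equally close to $F_n(0)=1$, so normalizing at most doubles the error.

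(12) Fix $A$, and put $e=|A|$ and $\varepsilon=F_n^{A,\mathbf 1}-F^{A,\mathbf 1}$. Let $E_j$ denote averaging, in one coordinate, over the dyadic intervals of length $2^{-j}$. Put $\nabla_j=E_j-E_{j-1}$, with $E_{-1}=0$, and

$$\Gamma=\sum_{j_1+\dots+j_e\le N}\nabla_{j_1}\otimes\dots\otimes\nabla_{j_e}.$$

If $2^{-N}\ge\ell$, then (10) bounds the density of $\Gamma\varepsilon$ by a multiple of $N^{e-1}\sqrt{\ell2^N}$. Choose $2^{-N}$ within a factor $2$ of $L\ell\log(n)^{2e-2}$, where $L$ is a large constant. The density is then at most $m$ in absolute value. Hence $F^{A,\mathbf 1}+\Gamma\varepsilon$ is nonnegative.

Its error on $(t,\mathbf 1]$ is $|\int(\chi-\Gamma\chi)\,d\varepsilon|$, where $\chi$ is the indicator of that set. Summing over one coordinate at a time gives

$$\mathrm{Id}-\Gamma=\sum_{r=1}^e\ \sum_{j_1+\dots+j_{r-1}\le N}\nabla_{j_1}\otimes\dots\otimes\nabla_{j_{r-1}}\otimes(\mathrm{Id}-E_{N-j_1-\dots-j_{r-1}})\otimes\mathrm{Id}\otimes\dots\otimes\mathrm{Id}.$$

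Applied to the indicator of $(t_r,1]$, both $\nabla_j$ and $\mathrm{Id}-E_j$ give functions bounded by $1$, with at most two steps, supported on an interval of length at most $2^{1-j}$. Thus $\chi-\Gamma\chi$ is a combination, with bounded coefficients, of $O(N^{e-1})$ indicators of rectangles of volume $O(2^{-N})$. By (10), the error is of order at most

$$N^{e-1}\sqrt{\ell2^{-N}}\lesssim\ell\log(n)^{2e-2}.$$

This proves (12).

(13) For $e=1$ the preceding error is $O(\ell)$, so only the measure $F_n$ on $(0,1]^2$ remains. Take the product grid formed by $0$, $1$ and the coordinates of its atoms. Consider nonnegative measures on the grid points in $(0,1]^2$. By linear programming duality, their least uniform error on the sets $(t,\mathbf 1]$ equals the maximum of $-\int\varphi\,dF_n$ over

$$\varphi=\sum_t a_t1_{(t,\mathbf 1]},\qquad\sum_t|a_t|\le1,\qquad\varphi\ge0,$$

where $t$ runs over the grid. Such a $\varphi$ is constant on grid cells, so nonnegativity at the grid points means nonnegativity everywhere. We must show that $-\int\varphi\,dF_n\lesssim\ell$ for all these $\varphi$.

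The plan is to split $\varphi$ into nonnegative layers. The loss caused by $F_n''$ on each layer will be charged to the positive measure $F_n'$. Choose $2^{-N}$ between $L\ell$ and $2L\ell$, with a large constant $L$ to be fixed below.

For $0\le k\le N$, let $\psi_k(x,y)$ be the minimum of $\varphi(\cdot,y)$ over the dyadic interval of length $2^{-k}$ containing $x$. Put $\psi_{-1}=0$, $\varphi_k=\psi_k-\psi_{k-1}$ and $\zeta=\varphi-\psi_N$. Then

$$\varphi=\sum_{k=0}^N\varphi_k+\zeta,\qquad\varphi_k\ge0,\quad\zeta\ge0 .$$

For a dyadic interval $J=(\alpha,\beta]$, put $v(J)=\sum_{\alpha\le t_1<\beta}|a_t|$. On the strip over $J$, the terms of $\varphi$ with $t_1\notin[\alpha,\beta)$ do not depend on $x$. So $\zeta\le v(J)$ on each strip of level $N$, and $\int\zeta\le2^{-N}$.

Now let $J$ have level $k-1$. On either half of its strip, $\varphi_k$ is a function of $y$ alone, and the terms that do not depend on $x$ cancel from it. The minimum of the sum of the other terms, over any set of values of $x$, vanishes at $y=0$ and has total variation in $y$ at most $v(J)$. So $\varphi_k$ has variation at most $2v(J)$ on each half. Likewise $\varphi_0$ has variation at most $1$.

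Decomposing into level sets, we see that each $\varphi_k$ is a nonnegative combination of indicators of rectangles, with coefficients summing to at most $4$. By (8), (10), (11) and (B), every rectangle satisfies $|I|\lesssim F_n'(I)+\ell$. Therefore

$$\int\varphi_k\lesssim\int\varphi_k\,dF_n'+\ell .\tag{15}$$

Let $h_{j,k}$ be the density of $(E_j\otimes E_k)F_n''$. Then

$$h_{N,N}=\sum_{j=0}^Ng_j+\sum_{j=1}^N\tilde g_j,\qquad g_j=h_{j,j}-h_{j-1,j},\quad\tilde g_j=h_{j-1,j}-h_{j-1,j-1}.$$

The dyadic rectangles involved have both sides at least $\ell$. Lemma 3.3 therefore gives $|g_j|+|\tilde g_j|\lesssim\sqrt{\ell2^j}$.

For $j\ge1$, $g_j$ has zero integral in $x$ over each dyadic interval of level $j-1$. Hence $\int\varphi_kg_j=0$ for $k<j$. Using (15) and summing over $j\le k$, we find

$$\begin{aligned}\Big|\int\varphi\sum_jg_j\Big|&\lesssim\sum_{k=0}^N\sqrt{\ell2^k}\Big(\int\varphi_k\,dF_n'+\ell\Big)+\sqrt{\ell2^N}\,2^{-N}\\&\lesssim L^{-1/2}\int\varphi\,dF_n'+L^{1/2}\ell ,\end{aligned}$$

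with constants independent of $L$. The last step uses $\sum_k\varphi_k\le\varphi$. Interchanging the coordinates gives the same bound for $\sum_j\tilde g_j$. Fixing $L$ large enough, we obtain

$$\int\varphi\,h_{N,N}\ge-\int\varphi\,dF_n'-O(\ell).$$

Finally, for $\chi=1_{(t,\mathbf 1]}$, the function $\chi-(E_N\otimes E_N)\chi$ is bounded by $1$ and supported on two strips of width $2^{-N}$. By the variation bound in (10),

$$\int\varphi\,dF_n''=\int\varphi\,h_{N,N}+O(\ell).$$

Adding $\int\varphi\,dF_n'$ gives $\int\varphi\,dF_n\ge-O(\ell)$, which proves (13).

(14) After renumbering, $P(C_d<1)>0$. Put $A=[d-1]$. Choose $0<x_0<1$ and $0<v_0<y<1$ such that $P(C_A\ge x_0\mathbf 1,\ C_d<v_0)>0$. Let

$$\alpha_n=F_n^{A,y}-F_n^{A,1}.$$

If a survival function $S$ is within $\Delta$ of $F_n$, the corresponding measure $\alpha_S$ is nonnegative, and

$$|\alpha_S(I)-\alpha_n(I)|\le2^d\Delta\quad\text{for all rectangles }I\subset(0,1]^{d-1}.\tag{16}$$

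Call an individual *negative* if $\delta=\mathbf 1$, $X_A\le x_0\mathbf 1$ and $v_0\le X_d\le y$. For such an individual, the expression in braces in (3) is the same at $u=y$ and $u=1$. Bounding $1/G(x,v)$ by $1/G(x,X_d)$ in the integral shows that it is at most

$$\frac1{F(x,0)}\Big(\frac1{G(x,0)}-\frac1{G(x,X_d)}\Big)\le-c .$$

Also $F(x,y)-F(x,1)\ge m(1-y)$. By Lemma 3.1, every negative individual therefore gives $\alpha_n$ an atom of mass at most $-c/n$ at $X_A$.

We use the following case of the inequality of McDiarmid (1989). If a count $Z$ changes by at most $2$ when one observation is changed, then

$$P(Z\le\mathbb EZ/2)\le\exp\big(-(\mathbb EZ)^2/(8n)\big).\tag{17}$$

We first prove $\Delta_n\gtrsim\ell$. Setting all but the first and last coordinates equal to zero reduces this to $d=2$. Place $\lfloor x_0/(\theta\ell)\rfloor$ disjoint intervals of length $\theta\ell$ in $(0,x_0]$. Consider the event that every uncensored first coordinate in a given interval belongs to a negative individual. Its probability is at least $(1-O(\theta\ell))^n$, which exceeds $n^{-1/4}$ if $\theta$ is a sufficiently small constant.

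Given this event, the number of negative individuals in the interval is binomial with mean $\gtrsim\log(n)$. Let $Z$ count the intervals for which the event occurs and this number is at least $c\log(n)$. For small $c$ and large $n$, $\mathbb EZ\ge n^{2/3}$. By (17), some such interval $I$ exists w.h.p. It has $\alpha_n(I)\le-c\ell$, and (16) gives $\Delta_n\gtrsim\ell$.

Now let $e=d-1\ge2$. Choose $N$ with $\theta/(2n)<2^{-N}\le\theta/n$, for a new small constant $\theta$. Consider the dyadic rectangles in $(0,x_0]^e$ of volume $2^{-N}$ with all sides at most $2^{-N/(2e)}$. They have $\gtrsim N^{e-1}$ different shapes. For large $n$ they satisfy $|I|\ge\ell\,b(I)$, so Lemma 3.3 applies.

Call such an $I$ *bad* if exactly one individual has $\delta_A=\mathbf 1$ and $X_A\in I$, this individual is negative, and $X_A$ lies in the concentric rectangle with half the side lengths. By (B), each $I$ is bad with probability $\gtrsim n|I|$. By (17), w.h.p. each shape has $\gtrsim n$ bad rectangles. Their total volume is then bounded below by a positive constant.

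Let $h_I$ be the product of the Haar functions equal to $1$ on the left half and $-1$ on the right half of each side of $I$. Then

$$\int_{[0,t)}h_I=2^{-e}|I|\,\tau_I(t),$$

where $\tau_I\ge0$ is the product tent function on $I$ with maximum $1$. If $I$ is bad, its one single-individual atom contributes at most $-c/n$ to $\int\tau_I\,d\alpha_n$. By Lemma 3.3 the other atoms contribute $O(\theta/n)$. Neither constant depends on $\theta$. For small $\theta$ we thus have $\int\tau_I\,d\alpha_n\le-c/n$, while $\int\tau_I\,d\alpha_S\ge0$.

Put $\Phi(x)=(\alpha_S-\alpha_n)((x,\mathbf 1])$. By Fubini's theorem, for bad $I$,

$$\int\Phi h_I=2^{-e}|I|\int\tau_I\,d(\alpha_S-\alpha_n)\gtrsim|I|/n .$$

The $h_I$ are orthogonal with squared norms $|I|$. By (16) and Bessel's inequality,

$$4^d\Delta^2\ge\int\Phi^2\gtrsim n^{-2}\sum_{I\text{ bad}}|I|\gtrsim n^{-2}\log(n)^{d-2}.$$

This completes the proof of (14). □

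Let $\hat F_n$ minimize the uniform distance from $F_n$ on the cube among survival functions whose margins on $[0,1]$ are the Kaplan–Meier estimators. We represent all times beyond $1$ by the value $2$. The competing distributions then live on a finite grid determined by the data, so $\hat F_n$ solves a linear program.

COROLLARY 4.2. *Under the assumptions of Theorem 4.1, $\sup_{[0,1]^d}|\hat F_n-F_n|$ satisfies* (12)–(14). *For $d=2$, Corollary 3.5 holds with $\hat F_n$ in place of $F_n$.*

PROOF. Let $S$ be within $\Delta$ of $F_n$. By Sklar's theorem, $S$ is a copula evaluated at its marginal survival functions. Substitute the Kaplan–Meier margins, which are the margins of $F_n$. Copulas are 1-Lipschitz in each argument, so this changes $S$ by at most $d\Delta$. Hence

$$\Delta_n\le\sup|\hat F_n-F_n|\le(d+1)\Delta_n .$$

The last assertion follows from $\ell=o(\sqrt{\ell p_n})$. □

**5. Convergence of the variable kernel estimator.** Let $Q(t,r)$ be the intersection of $(0,1]^d$ with the half-open cube of centre $t$ and side $r$. Define

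$$R_n(t)=\inf\{r>0:F_n(Q(t,r))\ge p_n\},\qquad f_n(x)=\int R_n(t)^{-d}K\big((x-t)/R_n(t)\big)\,dF_n(t).$$

The kernel $K$ is Lipschitz, has integral $1$, and vanishes outside $[-\frac12,\frac12]^d$. Although $F_n(Q(t,r))$ need not increase with $r$, Theorem 3.4 controls its first passage.

THEOREM 5.1. *Assume* (A) *and* (B), *and let the density $f$ of $T$ be Lipschitz on the unit cube. Let $p_n\to0$ and $np_n/\log(n)\to\infty$. For every $0<a<\frac12$,*

$$\sup_{x\in[a,1-a]^d}|f_n(x)-f(x)|=O\Big(\sqrt{\log(n)/(np_n)}+p_n^{1/d}\Big)\quad a.s.$$

*The same bound holds for $f_n(x)/F_n(x)$ as an estimator of the hazard rate $f(x)/F(x)$.*

PROOF. Put $p=p_n$, $h=p^{1/d}$ and $\epsilon=\sqrt{\ell/p}+h$. By (10) and (B), $R_n(t)\asymp h$ uniformly on the unit cube. Only points $t$ within $O(h)$ of $x$ therefore contribute to $f_n(x)$. For these $t$ and for $r=O(h)$, (10) and the Lipschitz condition give

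$$F_n(Q(t,r))=f(x)r^d+O(p\epsilon).$$

Hence $R_n(t)=h_x(1+O(\epsilon))$, where $h_x=(p/f(x))^{1/d}$.

The integrand defining $f_n(x)$ thus differs from $k_x(t)=h_x^{-d}K((x-t)/h_x)$ by $O(\epsilon/p)$. By (10), the variation of $F_n$ on the relevant neighbourhood is $O(p)$. So $f_n(x)=\int k_x\,dF_n+O(\epsilon)$. Also $\int k_x\,dF=f(x)+O(h)$.

Theorem 3.2(iii) gives $\int k_x\,d(F_n-F)=O(\sqrt{\ell/p})$ simultaneously for all $x$ in a grid of mesh $n^{-3}$. This extends to all $x$, because $x\mapsto k_x$ has Lipschitz constant $O(n^2)$ in the supremum norm and the total variation of $F_n$ is bounded. This proves the first assertion.

Finally, $F_n(t)-F(t)$ is an alternating sum of the errors of $F_n^{A,0}$ on the rectangles $(0,t_A]$. It is therefore $O(\sqrt\ell)$ uniformly, by (10). Since $F\ge H(\mathbf 1)>0$ on the cube, the bound for the hazard rate follows. □
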